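# Agnostic Learning of an Arbitrary ReLU from One Round of Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agnostic learning of a ReLU with arbitrary bias under Gaussian marginals and squared loss. Guo and Vijayaraghavan approached this problem in two stages: a spectral estimate computed from thresholded labels, followed by an iterative correlational refinement. We determine how much each kind of stage can accomplish.

Our main result is that a single non-adaptive round of statistical queries (SQ) yields a list of $N$ ReLUs, one of which has approximation ratio $O\big(1+\sqrt{\log(1/\varepsilon)/\log 2N}\big)$, and that this is optimal up to constants for every $N$. A one-round learner that must commit to one hypothesis therefore has ratio $\Theta(\sqrt{\log(1/\varepsilon)})$. A second round, used only to compare losses, gives $O(\mathrm{OPT})+\varepsilon$ without any gradient steps.

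We also show that correlational (CSQ) algorithms, started at correlation $\lambda$ with the target, attain loss $\mathrm{OPT}^{(1+\lambda^2)/2}$ and no better exponent. Hence no warm start at a constant angle suffices for a constant factor, which corrects a claim in the earlier work.

**Keywords:** agnostic learning, biased ReLU, non-adaptive statistical queries, list learning, warm start

## 1 Introduction

A ReLU neuron is a function $h(x)=(\langle w,x\rangle-b)_+$ on $\mathbb R^d$. In our convention, large $b$ means a very negative bias and a neuron that rarely fires. Let $(x,y)$ have $x\sim\mathcal N(0,I_d)$ and $\mathbb E y^2\le1$, and put
$$L(h)=\mathbb E\,(y-h(x))^2,\qquad \mathrm{OPT}=\inf_{\|w\|\le1,\ b\in\mathbb R}L\big((\langle w,\cdot\rangle-b)_+\big).$$
Other bounds on the weights and labels reduce to these by scaling. Throughout, $0<\varepsilon<1/2$.

An SQ algorithm receives $\mathbb E\,\phi(x,y)$ up to a tolerance $\tau$, for functions $|\phi|\le1$ of its choice. A CSQ algorithm receives only $\mathbb E[y\,q(x)]$ up to $\tau$, for functions with $\mathbb E q^2\le1$. An algorithm is *efficient* if its running time and $1/\tau$ are $\mathrm{poly}(d,1/\varepsilon)$. It has *one round* if it fixes all its queries before seeing any answer.

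Guo and Vijayaraghavan [1] showed that efficient CSQ algorithms cannot guarantee loss $O(\mathrm{OPT})+\varepsilon$. To reach this loss, they proposed taking the top eigenvector of a label-thresholded second moment matrix and refining it by reweighted gradient descent. The first stage is a one-round SQ algorithm, and the second is a CSQ algorithm with a warm start. Other work obtains constant factors for monotone activations [2, 3], label-efficient algorithms [4], and an approximation scheme [5]. All of these methods are iterative. This leads to our question:

*How much of the work can each of the two stages do? In particular, how well can an arbitrary ReLU be learned from one batch of statistics, with no iteration at all?*

The answer depends on how many candidates the learner may return.

**Theorem 1.1 (One-round algorithm).** For every $N\ge1$ there is a one-round SQ algorithm that outputs at most $N$ ReLUs, one of which has loss at most
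$$O\left(1+\sqrt{\frac{\log(1/\varepsilon)}{\log 2N}}\right)\cdot\mathrm{OPT}+\varepsilon .$$
The number of queries and the inverse tolerance are $\mathrm{poly}(d,1/\varepsilon)$, and the running time is $\mathrm{poly}(d,1/\varepsilon,N)$.

The algorithm uses a softly thresholded mean and second moment matrix. It keeps about $\log N$ eigenvectors and lists their small integer combinations. No other statistics improve on it by more than a constant factor.

**Theorem 1.2 (One-round lower bound).** For every integer $K\ge1$ there is $c_K>0$ with the following property. Let $d\ge1/\varepsilon$, and suppose that
$$\alpha:=c_K\sqrt{\frac{\log(1/\varepsilon)}{\log 2N}}\ \ge\ 1 .$$
Consider a randomized one-round algorithm that makes at most $2^{d^{1/3}}$ queries of tolerance $d^{-K}$ and outputs $N$ arbitrary functions. For some distribution with $y\in[0,1]$ and some valid oracle, with probability at least $4/5$ every output has loss greater than $\alpha\cdot\mathrm{OPT}+\varepsilon$.

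Thus a one-round list contains a constant-factor solution only if it may have length $(1/\varepsilon)^{\Omega(1)}$. Choosing from a list is a correlational task, since $L(h)-\mathbb Ey^2=\mathbb Eh^2-2\mathbb E[yh]$. Taking $N=\lceil1/\varepsilon\rceil$ in Theorem 1.1 and $N=1$ in Theorem 1.2 gives the following.

**Corollary 1.3 (Exactly two rounds).** An efficient SQ algorithm can output a ReLU of loss $O(\mathrm{OPT})+\varepsilon$ in two rounds, the second of which only compares losses. No efficient one-round algorithm can output a hypothesis with this guarantee.

So the neuron that separates SQ from CSQ also separates adaptive from non-adaptive SQ, and adaptivity is needed only for validation.

We next turn to the second stage. Fix $b\ge1$. For unit $v$ write $f_v(x)=(\langle v,x\rangle-b)_+$, and let $V=\mathbb Ef_v^2$. The learner is given $b$, a unit vector $w$, and $\lambda\in[0,1)$. Define
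$$\mathrm{OPT}_\lambda=\min_{\|v\|=1,\ \langle v,w\rangle\ge\lambda}L(f_v),\qquad \kappa=\kappa(\lambda)=\frac{b^2}{2}\cdot\frac{1-\lambda^2}{1+\lambda^2}.$$

**Theorem 1.4 (CSQ from a warm start).**

(a) An efficient CSQ algorithm outputs a ReLU with loss
$$O\big(\min\{e^{\kappa}\,\mathrm{OPT}_\lambda,\ \mathrm{OPT}_\lambda^{(1+\lambda^2)/2}\}\big)+\varepsilon.$$

(b) Let $K\ge1$ be an integer, let $d$ be large in terms of $K$, and suppose that $\zeta:=(1+4\kappa)^{8K+8}e^{1-\kappa}\le1/2$. Consider a CSQ algorithm making at most $2^{d^{1/3}}$ adaptive queries of tolerance $d^{-K}$. For some distribution with $\mathrm{OPT}_\lambda\le\zeta V$ and some valid oracle, its loss is at least $V/4$ with probability at least $4/5$.

The best CSQ ratio is therefore $e^\kappa$, up to factors polynomial in $1+\kappa$. For fixed $\lambda$ and $b\to\infty$ we have $V=(\zeta V)^{(1+\lambda^2)/2+o(1)}$, so the exponent in (a) is sharp. A constant ratio is possible exactly when the starting angle is $O(1/b)$. Initialization at this scale appears as a sufficient condition in [2], and part (b) shows that it is necessary.

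Part (b) conflicts with Theorem 3.2 of [1], which asserts that correlation $0.9$ suffices. Section 5.3 locates the error. The existence statement in the main theorem of [1] remains true, by [2] or by Corollary 1.3. Appendix A discusses further related work.

## 2 Warm-up and preliminaries

### 2.1 Preliminaries

Let $\varphi,\Phi$ be the standard Gaussian density and distribution function, let $\gamma$ be the standard Gaussian measure, and let $Z\sim\mathcal N(0,1)$. Norms and inner products of functions are in $L^2$. The symbols $c,C,\lesssim,\asymp$ refer to absolute constants. We write $x_U$ for the projection of $x$ on a subspace $U$, and $P_v$ for the projection onto $v^\perp$.

Put $p=\Phi(-b)$. Let $\Pi(\rho)$ be the probability that two standard Gaussians of correlation $\rho$ both exceed $b$. The following estimates are proved in Appendix B.

**Lemma 2.1.** Let $b\ge1$, and let $v,w$ be unit vectors with $\rho=\langle v,w\rangle$.

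(a) We have $V\asymp p/b^2\asymp\varphi(b)/b^3$. Also $\Pr[Z>b+1/b]\gtrsim p$, $\ \mathbb E[Z^2\mid Z>b]\lesssim b^2$, and $\log(1/p)\lesssim b^2$.

(b) $\|f_w-f_v\|^2\le\min\{2V,\ p\|w-v\|^2\}$.

(c) If $\rho>-1$, then $\langle f_w,f_v\rangle\le V\exp\big(-\frac{b^2}{2}\frac{1-\rho}{1+\rho}\big)$.

(d) $\Pi$ is nondecreasing on $[0,1]$, and $\Pi(\cos^2\theta)\gtrsim p\,e^{-\kappa(\cos\theta)}/(1+b\theta)$ for $0<\theta\le\pi/2$.

We often use $L(h)\le2L(h')+2\|h-h'\|^2$. Both lower bounds rely on the following form of the hidden-subspace argument [9, 10].

**Lemma 2.2.** For large $d$ and $r\le d^{1/3}$, there is a set $\mathcal U$ of at least $2^{c\sqrt d}$ matrices in $\mathbb R^{d\times r}$ with orthonormal columns such that the following holds. Let $F$ on $\mathbb R^r$ and $G$ on $\mathbb R^d$ be square-integrable, with values in the same Hilbert space. Suppose $F$ has no Hermite components of degree at most $t$, and put $F_U(x)=F(U^\top x)$. Then all but at most $d^{t/4}$ members of $\mathcal U$ satisfy
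$$\langle G,F_U\rangle^2\le2d^{-t/4}\|F\|^2\|G\|^2 .$$

*Proof.* For independent uniformly random $U,U'$, spherical concentration and a $1/4$-net give
$$\Pr\big[\|U^\top U'\|_{\rm op}>d^{-1/4}\big]\le2\cdot9^{2r}e^{-\sqrt d/8}.$$
A union bound gives a set $\mathcal U$ of the stated size with $\|U^\top U'\|_{\rm op}\le d^{-1/4}$ for all distinct members.

Normalize $\|F\|=\|G\|=1$ and let $\delta=d^{-t/4}$. Expanding in Hermite polynomials in the singular bases of $U^\top U'$ gives $|\langle F_U,F_{U'}\rangle|\le\delta$. If $m\ge1$ members violate the conclusion, summing them with suitable signs gives $2\delta m^2<\|\sum\pm F_U\|^2\le m+\delta m^2$. Hence $m<1/\delta$. ∎

### 2.2 Challenges with one round

This subsection is intuition only. The inputs on which $f_v$ fires form a cluster near $bv$. By Lemma 2.1, a nontrivial approximation must find $v$ within angle $O(1/b)$, so it must locate the cluster within distance $O(1)$.

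With a noise budget of $\eta V$, an adversary can add an $\eta$ fraction of *decoys*, which are inactive inputs carrying the labels of active ones. There is enough Gaussian mass to place decoys at distance about $b$ from the origin. If they are spread over $k$ dimensions, they have standard deviation about $b/\sqrt k$ in each. Reweighting them can then conceal a displacement of the cluster by $\eta b/\sqrt k$, in any of $2^{\Omega(k)}$ separated directions.

This displacement matters once $\eta\approx\sqrt k/b$, which suggests ratio $b/\sqrt k$ for lists of length $2^{k}$. On the other hand, the decoys reveal their own span through the second moment matrix, so a learner can enumerate the displacements they might be concealing.

## 3 Algorithmic results

We first treat a unit weight vector and a known threshold $b\ge1$. Appendix C removes these assumptions without adding a round or lengthening the list.

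> **Algorithm 1: thresholded PCA with $k$ eigenvectors**
>
> **Input:** $b\ge1$ and an integer $k\ge0$. Let $\alpha=1+b/\sqrt{k+1}$ and $T(y)=\min\{1,by_+\}^2$.
>
> 1. Obtain estimates $\tilde\mu$ and $\tilde M=\tilde M^\top$ of
> $$\mu=\mathbb E[T(y)\,x]/p,\qquad M=\mathbb E[T(y)\,xx^\top]/p .$$
> 2. Let $w_0=\tilde\mu/\|\tilde\mu\|$, or any unit vector if $\tilde\mu=0$. If $k=0$, output $w_0$ and stop.
> 3. Compute the eigenvalues $\ell_1\ge\dots\ge\ell_{d-1}$ and orthonormal eigenvectors $e_i$ of the quadratic form $\tilde M$ on $w_0^\perp$. Put
> $$a_i=(\ell_i-3)_+,\qquad R=\sum_ia_i,\qquad r=\sqrt{R/\alpha}\,/\,b .$$
>
> **Output:** the normalizations of $w_0+\frac rk\sum_{i\le\min\{k,d-1\}}z_ie_i$, over all integer vectors $z$ with $\|z\|_1\le k$.

The list has at most $2^k\binom{2k}{k}\le8^k$ members.

**Assumption 3.1.** There are a unit vector $v$ and $\nu>0$ with $L(f_v)\le\nu$. With $\eta=b^2\nu/p$, the estimates satisfy $\|\tilde\mu-\mu\|\le\sqrt\eta$ and $\|\tilde M-M\|_{\rm op}\le1$.

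**Theorem 3.2.** Under Assumption 3.1, some output $w$ of Algorithm 1 has $L(f_w)\lesssim\alpha\nu$.

The algorithm does not need to know $\nu$. Let $c_0$ be a sufficiently small absolute constant. If $\eta>c_0/\alpha$, then $V\asymp\nu/\eta\lesssim\alpha\nu$, and every unit vector works by Lemma 2.1(b). For the rest of this section we assume $\eta\le c_0/\alpha$. By the same lemma, it suffices to find an output with
$$\|w-v\|^2\lesssim\alpha\eta/b^2. \tag{1}$$

Let $S=\{\langle v,x\rangle>b\}$, and write $T_1=T(y)\mathbf 1_S$ and $T_0=T(y)\mathbf 1_{S^c}$. Split the estimated mean as
$$\mu_0=\mathbb E[T_0x]/p,\qquad \mu_1=\tilde\mu-\mu_0 .$$

### 3.1 Contribution from the active region

**Lemma 3.3.** We have $\langle\mu_1,v\rangle\gtrsim b$ and $\|P_v\mu_1\|\le3\sqrt\eta$.

*Proof.* Since $T$ is $2b$-Lipschitz, $D=(T(y)-T(f_v))\mathbf 1_S$ satisfies $\|D\|\le2\sqrt{\eta p}$. For unit $u\perp v$, the variable $\langle u,x\rangle$ is independent of $\langle v,x\rangle$. Therefore
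$$|\mathbb E[T_1\langle u,x\rangle]|=|\mathbb E[D\,\mathbf 1_S\langle u,x\rangle]|\le2\sqrt\eta\,p .$$
Also $\mathbb ET_1\ge\Pr[Z>b+1/b]-2\sqrt\eta\,p\gtrsim p$, so $\mathbb E[T_1\langle v,x\rangle]\gtrsim bp$. Finally, $\mu_1$ is within $\sqrt\eta$ of $\mathbb E[T_1x]/p$. ∎

Thus $v_1=\mu_1/\|\mu_1\|$ satisfies $\|v_1-v\|^2\lesssim\eta/b^2$. It remains to account for $\mu_0$.

### 3.2 Contribution from the decoys

**Lemma 3.4.** The following hold.

(a) For every vector $u$, $\ \langle\mu_0,u\rangle^2\le\eta\,u^\top Mu$.

(b) $\|w_0-v\|^2\lesssim\eta^2+\eta/b^2$ and $\langle\mu_1,w_0\rangle\gtrsim b$.

(c) $R\lesssim\eta b^2$.

*Proof.* Outside $S$ we have $f_v=0$, and so $T_0\le b^2(y-f_v)^2$. Hence $q:=\mathbb ET_0\le\eta p$. Cauchy–Schwarz gives
$$\langle\mu_0,u\rangle^2\le\eta\,\mathbb E[T_0\langle u,x\rangle^2]/p, \tag{2}$$
which implies (a).

Let $U$ be a subspace of dimension $j$, and suppose $q>0$. Apply Jensen's inequality under the probability density $T_0/q$. Since $T_0\le1$,
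$$\exp\Big(\frac{\mathbb E[T_0\|x_U\|^2]}{4q}\Big)\le\frac{\mathbb Ee^{\|x_U\|^2/4}}{q}=\frac{2^{j/2}}q .$$
As $q\log(1/q)$ increases on $(0,1/e]$, this gives
$$\mathbb E[T_0\|x_U\|^2]/p\le\eta\big(2j+4\log(1/\eta)+Cb^2\big). \tag{3}$$
The same bound is trivial when $q=0$.

By (2) and (3) with $j=1$, we have $\|\mu_0\|^2\lesssim\eta^2b^2+\eta$. For small $c_0$, Lemma 3.3 now gives $\langle\tilde\mu,v\rangle\gtrsim b$ and $\|P_v\tilde\mu\|^2\lesssim\eta^2b^2+\eta$. It also gives $\langle\mu_1,w_0\rangle\ge\|\tilde\mu\|-\|\mu_0\|\gtrsim b$. This proves (b).

For (c), let $U\subseteq w_0^\perp$ be the span of the $e_i$ with $\ell_i>3$. We may assume $j=\dim U\ge1$. Since $\|v_U\|\le\|v-w_0\|$, part (b) gives
$$\mathbb E[T_1\|x_U\|^2]/p\le j+\|v_U\|^2\,\mathbb E[Z^2\mid Z>b]\le j+C\eta b^2 .$$
For small $c_0$, the right side of (3) is also at most $j+C\eta b^2$. Estimation adds at most $j$ to the trace on $U$. Hence $\sum_{i\le j}\ell_i\le3j+C\eta b^2$, which is (c). ∎

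### 3.3 Proof of Theorem 3.2

If $k=0$, then $\eta\le1/b$, and Lemma 3.4(b) gives (1) for $w_0$. Now let $k\ge1$.

The vector $v_1$ is the normalization of $w_0+\xi$, where
$$\xi=\frac{P_{w_0}\mu_1}{\langle\mu_1,w_0\rangle}=-\frac{P_{w_0}\mu_0}{\langle\mu_1,w_0\rangle}.$$
Use coordinates in the basis $(e_i)$. By Lemma 3.4(a,b) and $M\preceq\tilde M+I$, every $u\perp w_0$ satisfies
$$\langle\xi,u\rangle^2\lesssim\frac{\eta}{b^2}\sum_i(a_i+4)u_i^2.$$
Taking $u_i=\xi_i/(a_i+4)$ yields
$$\Sigma:=\sum_i\frac{\xi_i^2}{a_i+4}\lesssim\frac\eta{b^2}.$$

Let $I=\{i:a_i>1+R/k\}$. The $a_i$ are nonincreasing and sum to $R$, so $I\subseteq\{1,\dots,k\}$. The coordinates outside $I$ are small:
$$\sum_{i\notin I}\xi_i^2\le(5+R/k)\,\Sigma .$$
The coordinates in $I$ have small $\ell_1$ norm. By Cauchy–Schwarz and $\eta\le c_0/\alpha$,
$$\sum_{i\in I}|\xi_i|\le\Big(\Sigma\sum_{i\in I}(a_i+4)\Big)^{1/2}\le\sqrt{5R\,\Sigma}\le r .$$

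Round each $\xi_i$ with $i\in I$ toward zero to a multiple of $r/k$, and set the other coordinates to zero. The resulting integer coefficients have $\ell_1$ norm at most $k$, so they define an output $w$. Normalization does not increase distances between vectors of norm at least one. Using $R\lesssim\eta b^2$ and $\eta\le1/\alpha$, we obtain
$$\|w-v_1\|^2\le\Big(5+\frac Rk\Big)\Sigma+\frac{r^2}k\lesssim\frac\eta{b^2}\Big(1+\frac{b^2}{\alpha k}\Big).$$
Since $b^2/k\le2\alpha^2$, this proves (1). ∎

## 4 Lower bound for one-round algorithms

We construct many distributions that require different hypotheses, yet have the same low-degree moments at every label value.

Write $x=(x_0,x')\in\mathbb R\times\mathbb R^n$. For an angle $\theta$ and a unit vector $s\in\mathbb R^n$, put $v_s=(\cos\theta,\ s\sin\theta)$. Put $v_0=(1,0)$.

**Lemma 4.1.** For every $t$ there is $C_t\ge1$ with the following property. Let $b$ exceed an absolute constant, let $3\le n\le b^2/200$ and $\theta\ge1/b$, and suppose $\eta:=C_t\sqrt n\,\theta\le1$. Then there are distributions $\mathcal D_0$ and $\mathcal D_s$, one for each unit $s$, with standard Gaussian $x$ and labels in a common set of at most $b^2$ points of $[0,1]$, such that:

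(a) $L(f_{v_s})\le3\eta V$ under $\mathcal D_s$.

(b) For every label $a$ and polynomial $q$ of degree at most $t$, the value $\mathbb E[\mathbf 1\{y=a\}\,q(x)]$ is the same under $\mathcal D_s$ and $\mathcal D_0$.

*Proof.* **The decoy distribution.** Define $Q$ by drawing the following independently:

- $x_0/b$, uniformly from $[-\frac1{10},\frac1{10}]$;
- $\|x'\|^2/b^2$, uniformly from $[\frac1{200},\frac1{100}]$;
- the direction of $x'$, uniformly from the sphere.

The random radius is what keeps $C_t$ independent of $n$.

The measure $Q$ is supported on $\|x\|<b$, where every $f_v$ vanishes. For $u\ge n$, the $\chi^2_n$ density is $\frac12e^{-u/2}(u/2)^{n/2-1}/\Gamma(n/2)\ge\frac12e^{-u/2}$. Comparing the densities of $x_0$ and $\|x'\|^2$ therefore gives, for large $b$,
$$dQ/d\gamma\le e^{b^2/100}. \tag{4}$$

**Rotating the neuron changes moments only slightly.** Fix $s$ and an interval $I\subseteq[b,b+1]$, and define
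$$\Lambda(q)=\mathbb E_\gamma[q\mid\langle v_s,x\rangle\in I]-\mathbb E_\gamma[q\mid x_0\in I].$$
We claim that, for a suitable $C_t$, every polynomial of degree at most $t$ satisfies
$$|\Lambda(q)|\le\eta\,\mathbb E_Q|q|. \tag{5}$$

Average $q$ over the orthogonal maps of $x'$ that fix $s$. This preserves $\Lambda(q)$ and does not increase $\mathbb E_Q|q|$. We may thus assume that $q$ is a polynomial of degree at most $t$ in
$$X_1=x_0/b,\qquad X_2=\sqrt n\,g/b,\qquad X_3=\|x'\|^2/b^2,\qquad\text{where }g=\langle s,x'\rangle .$$
For $\omega$ uniform on the sphere and $n\ge3$, the density of $\sqrt n\langle s,\omega\rangle$ is bounded below on $[-1,1]$ by an absolute constant. So under $Q$, the density of $(X_1,X_2,X_3)$ is bounded below by an absolute constant on the fixed box
$$[-\tfrac1{10},\tfrac1{10}]\times[-\tfrac1{15},\tfrac1{15}]\times[\tfrac1{200},\tfrac1{100}].$$
All norms on trivariate polynomials of degree at most $t$ are equivalent. Hence each coefficient of $q$ is $O_t(\mathbb E_Q|q|)$.

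It remains to bound $\Lambda$ on monomials in $X_1,X_2,X_3$. Draw $x$ from $\gamma$ conditioned on $x_0\in I$, and apply the rotation
$$(x_0,g)\mapsto(x_0\cos\theta-g\sin\theta,\ x_0\sin\theta+g\cos\theta).$$
The result has law $\gamma$ conditioned on $\langle v_s,x\rangle\in I$. The rotation changes each $X_i$ by at most $8\sqrt n\,\theta\,(1+|g|)^2$. Before the rotation, all moments of $g,X_1,X_2,X_3$ are bounded in terms of their order alone, because $n\le b^2$. Since $\sqrt n\,\theta\le1$, Hölder's inequality shows that the mean of each monomial changes by $O_t(\sqrt n\,\theta)$. This proves (5).

**The distributions.** Let $J=\lfloor b^2\rfloor$. For $1\le j<J$, put $I_j=[b+\frac jJ,\,b+\frac{j+1}J)$ and $p_j=\Pr[Z\in I_j]$, and let $\Lambda_{s,j}$ be the functional above for $I_j$. By (5) and the Hahn–Banach theorem, there is a function $|r_{s,j}|\le1$ such that
$$\eta\,\mathbb E_Q[r_{s,j}\,q]=-\Lambda_{s,j}(q)\qquad\text{whenever }\deg q\le t .$$
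Define $\mathcal D_s$ by
$$\Pr[y=j/J\mid x]=\mathbf 1\{\langle v_s,x\rangle\in I_j\}+\eta p_j\big(1+r_{s,j}(x)\big)\frac{dQ}{d\gamma}(x),$$
and give the remaining probability to $y=0$. Define $\mathcal D_0$ in the same way, using $v_0$ and $r=0$.

These are valid probabilities. The second terms are nonnegative and live where all the indicators vanish. By (4), they sum to at most $2pe^{b^2/100}\le1$.

For $j\ge1$, the expectation in (b) equals $p_j\big(\mathbb E_\gamma[q\mid x_0\in I_j]+\eta\,\mathbb E_Qq\big)$ under both distributions. The label $0$ follows by subtraction, as the $x$-marginals agree.

For (a), the decoys contribute at most $2\eta\sum_jp_j(j/J)^2\le2\eta V$. Rounding contributes at most $p/J^2$, and the region $\langle v_s,x\rangle\ge b+1$ contributes $O(\varphi(b)e^{-b})$. The last two total $O(V/b^2)$, which is at most $\eta V$ because $\eta\ge1/b$ and $b$ is large. ∎

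**Proof of Theorem 1.2.** Let $t=8K+8$. Choose $n\ge3$ with $n\asymp\log2N$, large enough that the unit sphere of $\mathbb R^n$ contains a $\frac12$-separated set $\mathcal S$ of $10N$ points. Take $\theta=1/b$. Distinct $s,s'\in\mathcal S$ have $\|v_s-v_{s'}\|\ge1/(4b)$, so Lemma 2.1(c) gives
$$\|f_{v_s}-f_{v_{s'}}\|^2\ge c_1V$$
for an absolute constant $c_1>0$.

Choose $b$ so that $c_1V=36\varepsilon$. Then $b^2\asymp\log(1/\varepsilon)$ and $\alpha\eta\lesssim c_KC_t$. If $c_K$ is small enough, the hypothesis $\alpha\ge1$ forces $b$ and $d$ to be large, ensures the conditions of Lemma 4.1, and gives $3\alpha\eta V\le\varepsilon$.

Take $\mathcal U$ from Lemma 2.2 with $r=n+1$. Let $\mathcal D_s^U$ have $x\sim\mathcal N(0,I_d)$, with the label drawn from $\mathcal D_s$ given $U^\top x$. Define $\mathcal D_0^U$ likewise. We draw $U\in\mathcal U$ and $s\in\mathcal S$ uniformly, and run the algorithm on $\mathcal D_s^U$. The oracle returns a query's mean under $\mathcal D_0^U$ whenever that is a valid answer, and the true mean otherwise.

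Fix the algorithm's coins. Since there is one round, this fixes its queries. Let $F$ be the difference between the conditional label probability vectors of $\mathcal D_s$ and $\mathcal D_0$. Then $\|F\|^2\le2$, and by Lemma 4.1(b), $F$ has no components of degree at most $t$.

View a query as a vector-valued function $G$ indexed by labels, so that $\|G\|^2\le b^2\le d$. Its two means differ by $\langle G,F_U\rangle$. By Lemma 2.2, for all but $d^{t/4}$ choices of $U$,
$$\langle G,F_U\rangle^2\le4d^{-2K-1}\le d^{-2K}.$$
By a union bound over the queries, with probability at least $9/10$ all answers are those of $\mathcal D_0^U$. The list produced from those answers does not depend on $s$.

Under $\mathcal D_s^U$ we have $L(f_{Uv_s})\le\varepsilon/\alpha$. A successful output $h$ therefore has $L(h)\le2\varepsilon$, and hence $\|h-f_{Uv_s}\|<3\sqrt\varepsilon$. The functions $f_{Uv_s}$ are at least $6\sqrt\varepsilon$ apart, so each $h$ succeeds for at most one $s$.

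The overall success probability is at most $\frac1{10}+N/|\mathcal S|=\frac15$. Averaging over the coins gives a single pair $(U,s)$ with this bound. ∎

## 5 CSQ algorithms with a warm start

### 5.1 Proof of Theorem 1.4(a)

We use the smoothed gradient of Zarifis, Wang, Diakonikolas and Diakonikolas [2], and analyze it from an arbitrary starting angle. Let $v$ attain $\mathrm{OPT}_\lambda$.

If $4V\le\varepsilon$, output $f_w$. Otherwise $e^\kappa\le e^{b^2/2}\lesssim1/\varepsilon$. Take $\tau=c\varepsilon/\sqrt d$, and let $\sqrt\nu=\sqrt{\mathrm{OPT}_\lambda}+\sqrt d\,\tau$.

Put $w_0=w$ and $\theta_i=0.9^i\arccos\lambda$. At step $i$, estimate
$$G_i=\mathbb E\big[y\,q_i(\langle w_i,x\rangle)\,P_{w_i}x\big],\qquad q_i(z)=\Phi\Big(\frac{z\cos\theta_i-b}{\sin\theta_i}\Big).$$
Obtain $w_{i+1}$ by moving an angle $\theta_i/4$ along the great circle in the estimated direction, chosen arbitrarily if the estimate vanishes. Stop when $\theta_i^2\le c\varepsilon$. Output the best iterate, comparing losses by correlational queries.

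Suppose the angle $\psi$ between $w_i$ and $v$ is at most $\theta_i$, and let $u$ be the unit tangent at $w_i$ toward $v$. By Gaussian integration by parts, the labels $f_v$ would give
$$G_i=\sin\psi\;\Pi(\cos\psi\cos\theta_i)\,u .$$
Since $\|q_i\|^2=\Pi(\cos^2\theta_i)$, label noise and tolerance change this vector by at most $\sqrt{\nu\,\Pi(\cos^2\theta_i)}$.

We claim that the next angle is at most $\theta_{i+1}$ whenever
$$64\nu\le\theta_i^2\,\Pi(\cos^2\theta_i). \tag{6}$$
If $\psi\le\theta_i/2$, this follows from the triangle inequality. Otherwise $\sin\psi\ge\theta_i/4$. Then (6) and the monotonicity of $\Pi$ make the error at most half the signal, so the step direction is within $\pi/6$ of $u$. The next angle is at most $\psi-\theta_i/4+\pi\theta_i/24\le0.9\,\theta_i$, as claimed.

If (6) always holds, the last iterate has $\|f_{w_i}-f_v\|^2\le c\varepsilon$. Otherwise, at the first failure, Lemma 2.1(a,b,d) gives
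$$\|f_{w_i}-f_v\|^2\lesssim p\min\{\theta_i^2,b^{-2}\}\lesssim\frac{p\,\theta_i^2}{1+b\theta_i}\lesssim e^\kappa\theta_i^2\,\Pi(\cos^2\theta_i)\lesssim e^\kappa\nu .$$
The output therefore has loss $O(e^\kappa\mathrm{OPT}_\lambda)+\varepsilon$.

Every iterate also has loss at most $2\mathrm{OPT}_\lambda+O(e^{-b^2/2})$. Taking a weighted geometric mean with weights $\frac{1-\lambda^2}2$ and $\frac{1+\lambda^2}2$,
$$\min\{e^{-b^2/2},\ e^\kappa\mathrm{OPT}_\lambda\}\le\mathrm{OPT}_\lambda^{(1+\lambda^2)/2}.$$
As $\mathrm{OPT}_\lambda\le4$, the second bound follows. ∎

### 5.2 Proof of Theorem 1.4(b)

The lower bound of [1] deletes the low-degree Hermite components of the neuron. We delete everything that has low degree *orthogonally to $w$*, whatever its dependence on $\langle w,x\rangle$.

Let $t=8K+8$. For unit $u\perp w$, put $v=\lambda w+\sqrt{1-\lambda^2}\,u$. Expand in orthonormal Hermite polynomials:
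$$f_v(x)=\sum_{j\ge0}g_j(\langle w,x\rangle)\,H_j(\langle u,x\rangle).$$
Let the label $y_u(x)$ be the part of this sum with $j>t$.

For $0<\rho\le1$, the sum $\sum_j\rho^j\|g_j\|^2$ is the inner product of two neurons whose directions have correlation $\lambda^2+\rho(1-\lambda^2)$. The function $(1-z)/(1+z)$ is $2$-Lipschitz on $[0,1]$, so Lemma 2.1(c) gives
$$\sum_{j\le t}\|g_j\|^2\le\rho^{-t}\,V\exp\big(-\kappa+\rho b^2(1-\lambda^2)\big).$$
Take $\rho=1/(1+4\kappa)$ and note that $b^2(1-\lambda^2)\le4\kappa$. The right side is then at most $\zeta V$. Hence $\mathrm{OPT}_\lambda\le\zeta V$ and $V/2\le\|y_u\|^2\le1$.

Fix the coins and run the algorithm with every query answered by zero. This determines all its queries and its output $h$. Apply Lemma 2.2 on $w^\perp$ with $r=1$, taking the Hilbert space to be the square-integrable functions of $\langle w,x\rangle$. For at least $4/5$ of the directions $u\in\mathcal U$, all the zero answers are valid and
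$$\langle h,y_u\rangle^2\le\tfrac12\|h\|^2\|y_u\|^2.$$
For these directions, $L(h)\ge\|y_u\|^2/2\ge V/4$. Use the oracle that answers zero whenever zero is valid, and average over the coins. ∎

### 5.3 Consequence for reweighted gradient descent

Take the instance above with $\lambda=0.91$, $\varepsilon=\zeta V$ and $b\to\infty$. The population update of reweighted projected gradient descent in [1] has the form $\mathbb E[y\,q(\langle w,x\rangle)P_wx]$. For $y=y_u$ this is zero for every square-integrable $q$, so with exact expectations the method never moves. Every function of $\langle w,x\rangle$ has loss at least $V/2$, while $\mathrm{OPT}+\varepsilon\le2\zeta V=o(V)$.

The hypotheses of [1, Theorem 3.2] refer to the best-fit ReLU $f^*$, and they hold here. Indeed $\|f^*-f_v\|^2\le4\zeta V=o(V)$. Let $\rho$ be the correlation between the directions of $f^*$ and $f_v$.

- The projection of $f_v$ onto functions of the direction of $f^*$ has squared norm $(1-o(1))V$. Lemma 2.1(c), applied at correlation $\rho^2$, forces $|\rho|\to1$.
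- If $\rho\le0$, monotonicity would give $\langle f^*,f_v\rangle\le\mathbb Ef^*\,\mathbb Ef_v=o(V)$, which is impossible. So $\rho\to1$, and the starting correlation eventually exceeds $0.9$.
- We have $\mathbb Ef^*\le\mathbb Ef_v+\|f^*-f_v\|=o(\|f^*\|)$, so the normalized threshold of $f^*$ tends to infinity.

Rescaling the labels gives $f^*$ a unit weight vector. Thus the guarantee claimed in that theorem fails for the population algorithm.

The discrepancy comes from a sign in the proof of [1, Lemma 3.5]. In the notation there, the cutoff $(\rho+\lambda-\lambda^2\rho)|b|$ becomes $(\rho+\lambda+\lambda^2\rho)|b|$ in the limit of integration, which understates the noise. The CSQ lower bound of [1] is unaffected.

## Appendix A. Related works

**Biased ReLUs.** The best approximation guarantee we know is the $(1+\eta)$-approximation of Liu, Wang and Yan [5], which also covers fixed architectures. It branches over leading eigenvectors along an adaptive search tree of logarithmic depth. Our results concern a different resource, the number of rounds, and we do not obtain ratios close to one. Label-thresholded second moments come from [11] and, for this problem, from [1].

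**Robust estimation.** Lemma 3.4(a) is an instance of the principle that outliers can move a mean only along directions in which they have a large second moment [12, 13]. Treating the few large eigendirections by a separate low-dimensional search appears in [14]. The case $k=0$ of Algorithm 1 is an analogue of the averaging algorithm for homogeneous halfspaces, which also loses the square root of a logarithm [15].

**Adaptivity.** One-round SQ learning corresponds to non-interactive locally private learning [6]. Separations from adaptive learning are known for masked parities [6] and for distribution-free linear classification [7, 8]. The proof in [8] also uses distributions that fixed queries cannot tell apart. Theorem 1.2 holds for one neuron with a known Gaussian marginal, and we are not aware of an earlier tradeoff between list length and approximation ratio in this model. Hiding matched moments in a random subspace, and matching them by duality, follow [9, 10].

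## Appendix B. Gaussian estimates

*Proof of Lemma 2.1.* (a) These follow from Mills' ratio, $\Phi(-a)\asymp\varphi(a)/a$ for $a\ge1$, and from the identity
$$V=V(b)=\varphi(b)\int_0^\infty z^2e^{-bz-z^2/2}\,dz. \tag{7}$$

(b) The first bound holds because $f_v,f_w\ge0$. Let $c_j$ be the Hermite coefficients of $(z-b)_+$. Its derivative is $\mathbf 1\{z>b\}$, so $\sum_jjc_j^2=p$. Hence
$$\|f_w-f_v\|^2=2\sum_jc_j^2(1-\rho^j)\le2(1-\rho)\,p=p\|w-v\|^2 .$$

(c) Let $a^2=(1+\rho)/2$. By the arithmetic–geometric mean inequality, $(z-b)_+(z'-b)_+\le(\frac{z+z'}2-b)_+^2$. Thus $\langle f_w,f_v\rangle\le a^2V(b/a)$. The integral in (7) decreases in $b$, so $V(b/a)\le V(b)\,\varphi(b/a)/\varphi(b)$. Finally, $a^{-2}-1=(1-\rho)/(1+\rho)$.

(d) The Hermite expansion writes $\Pi$ as a power series with nonnegative coefficients, which gives monotonicity. For $\rho=\cos^2\theta$, represent the correlated pair as $aZ\pm a'Z'$, where $Z'$ is an independent standard Gaussian, $a^2=(1+\rho)/2\ge1/2$, and $a'=\sqrt{(1-\rho)/2}\le\theta$.

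Both variables exceed $b$ if $|Z'|\le1/(1+b\theta)$ and $aZ>b+1/b$. The first event has probability $\gtrsim1/(1+b\theta)$. The second has probability $\gtrsim\varphi(b/a)/b\asymp p\,e^{-\kappa(\cos\theta)}$. ∎

## Appendix C. Putting things together

*Proof of Theorem 1.1.* Let $\delta=c\varepsilon$, $B=C\sqrt{\log(1/\delta)}$ and $k=\lfloor\log_8N\rfloor$. Choose a ReLU $f^*(x)=g^*(\langle v,x\rangle)$ with loss at most $\mathrm{OPT}+\delta^2$, where $v$ is a unit vector and $g^*(z)=(\beta^*z-a^*)_+$ with $0\le\beta^*\le1$.

Since $\mathrm{OPT}\le1$, we have $-a^*\le\mathbb Ef^*\le\|f^*\|\le3$. A link of this form with offset at least $B$ has norm at most $\delta$. Hence $g^*$ is within $O(\delta)$ of some link $g(z)=(\beta z-a)_+$ with $(\beta,a)$ on a $\delta$-grid of $[\delta,1]\times[-3,B]$.

**Choosing the link from the labels alone.** Let $\bar y$ be $y$ clipped to $[-B,B]$ and rounded to a multiple of $\delta$. Clipping is $1$-Lipschitz and changes $f^*$ by at most $\delta$ in norm, so $\|\bar y-f^*\|\le\sqrt{\mathrm{OPT}}+O(\delta)$.

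Query the probability of each value of $\bar y$. Tolerance $\mathrm{poly}(\delta)$ gives its law within $2$-Wasserstein distance $\delta$. Choose a grid link $g$ for which the law of $g(Z)$ is closest to this estimate, up to an additive $\delta$.

On the real line the monotone coupling is optimal. Since $g$ and $g^*$ are nondecreasing, the Wasserstein distance between $g(Z)$ and $g^*(Z)$ equals $\|g-g^*\|$. The triangle inequality gives $\|g-g^*\|\le2\sqrt{\mathrm{OPT}}+O(\delta)$, and therefore
$$L\big(g(\langle v,\cdot\rangle)\big)\le\nu_0:=C(\mathrm{OPT}+\delta^2).$$

**Choosing the directions.** Let $b=a/\beta$. There are three cases.

- If $b>B$, then $\|g\|\le\delta$, and any direction has loss $O(\nu_0)$.
- If $b<1$, let $w$ be the normalization of an estimate of $\mathbb E[yx]$ with error at most $\delta$. That estimate is within $\sqrt{\nu_0}+\delta$ of $\beta\Phi(-b)v$, and $\Phi(-b)\ge\Phi(-1)$. Hence $\beta\|w-v\|\lesssim\sqrt{\nu_0}$. As $g$ is $\beta$-Lipschitz, the loss is $O(\nu_0)$.
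- If $1\le b\le B$, run Algorithm 1 on the labels $y/\beta$, and apply Theorem 3.2 with $\nu=\nu_0/\beta^2$. Here $p\ge\delta^{O(1)}$ and $\eta\ge\delta^2$, so inverse polynomial tolerance ensures Assumption 3.1. One of the at most $8^k\le N$ outputs gives loss $O(1+B/\sqrt{k+1})\,\nu_0$.

We ask the label-probability queries, the queries for $\mathbb E[yx]$, and the queries of Algorithm 1 for *every* grid link with $1\le b\le B$, all in the same round. The link is chosen afterward, and the answers for the other links are discarded.

The unbounded statistics $yx_i$, $T(y/\beta)x_i$ and $T(y/\beta)x_ix_j$ have bounded moments of order $3/2$. They can therefore be truncated at a polynomial level and rescaled to $[-1,1]$.

Finally, $k+1\asymp\log2N$ and $B\asymp\sqrt{\log(1/\varepsilon)}$. The additive error $O((1+B)\delta^2)$ is at most $\varepsilon$ for small $c$. ∎
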